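\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\og}{\overline{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A determinant identity for tail dependent Hill estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald-type tests for extreme value indices normalize a vector of Hill estimators by a matrix of ranks. The known justification lets the number $k$ of order statistics grow and keeps the dimension $p$ fixed. We ask whether an exact relation lies behind it.

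In the Poisson limit model of multivariate extremes, there is one. For every $p$, every $k\ge1$ and every tail dependence structure, the exponential of a linear combination of Hill estimators, with coefficients in an explicit range, has mean one after multiplication by a determinant of ranks. We draw three conclusions in this model. The covariance of two Hill estimators, divided by the product of the indices, is exactly the mean of a rank statistic. A standardized average of Hill estimators is asymptotically standard normal if and only if a Lindeberg condition holds. Equality of the indices can be tested against dense alternatives at a guaranteed level for all $p$ and $k$. The last two results carry over asymptotically to samples with an extreme value copula, under a second order condition and growth conditions that allow $k=1$ and $p\to\infty$.
\end{abstract}

\section{Introduction}

Extreme value indices are often estimated for many dependent series at once, such as wind speeds at neighboring stations or losses on related portfolios. Let $(X_s^{(1)},\dots,X_s^{(p)})$, $s=1,\dots,n$, be i.i.d.\ vectors whose margins $F_j$ have extreme value indices $\gamma_j>0$. We call $s$ the date of an observation. The estimator of \cite{hill} is
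$$
\hg_j=\frac1{k_j}\sum_{m=1}^{k_j}\log\frac{X^{(j)}_{n-m+1,n}}{X^{(j)}_{n-k_j,n}}.
$$
Its joint law over $j$ is needed to test $H_0^*:\gamma_1=\dots=\gamma_p$, and to assess the pooled estimator $\og=p^{-1}\sum_j\hg_j$.

For fixed $p$ and $k_j=k\to\infty$, the errors $\sqrt k(\hg_j/\gamma_j-1)$ are asymptotically normal, and their limiting covariances are the tail dependence coefficients \citep{dematteo,kinsvater,stupfler,daouia}. The Wald-type test therefore estimates each covariance by counting the dates on which both series are among their $k$ largest values. \cite{chenzhou} find by simulation that this test fails when $p$ is large. They view $k$ as the effective sample size to be compared with $p$, and develop maximum-type tests that require at least $k/\log^5p\to\infty$.

The Wald matrix in their study has a curious feature. It is made of ranks, whereas a Hill estimator is made of spacings and is independent of the ranks of its own series. This suggests the question of the present paper. \emph{Is the link between Hill estimators and ranks only an effect of letting $k\to\infty$, or is there an exact relation, valid for every $k$ and $p$?}

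We find such a relation in the Poisson model that describes the largest observations as $n\to\infty$. For each series, draw an arrow from each of its top $k_j$ dates to the date of its threshold, and let $J_j$ be the Laplacian matrix of this directed graph. Theorem \ref{th:id} states that, under arbitrary tail dependence,
\begin{equation}\label{eq:intro}
\bE\Big[\exp\Big(\sum_{j}w_jk_j\frac{\hg_j}{\gamma_j}\Big)\det\Big(I-\sum_jw_jJ_j\Big)\Big]=1
\qquad\text{whenever }\sum_jw_j^+<1.
\end{equation}
For $p=1$ this is the classical Gamma law of the Hill estimator \citep{renyi}. The second order terms of \eqref{eq:intro} show that the Wald matrix becomes exactly unbiased once a single indicator is added to each count.

Since \eqref{eq:intro} imposes no relation between $p$ and $k$, it is well suited to high dimensions. We use it to prove a Lindeberg--Feller theorem for pooled Hill estimators, with a standard error computed from ranks, and to construct a test of $H_0^*$. Both allow $k=1$, and neither requires knowing which series are dependent. For samples of growing dimension we prove these two results under an extreme value copula, with the conditions of Section \ref{sec:sample}.

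The closest earlier results either let $k$ grow or exclude dependence. \cite{chenlizhou} and \cite{daouia} pool a growing number of Hill estimators with possibly bounded $k$, but from independent samples. The theory of \cite{daouia} for dependent samples has fixed $p$. Proposition 1 of \cite{chenzhou} gives a rate for $\og$ under sparse dependence, without a limit law. \cite{buecher} treat empirical tail dependence functions in high dimensions, with errors that vanish as $k\to\infty$. Inference with fixed $k$ for a single series is developed by \cite{mueller}.

The proof of \eqref{eq:intro} is a change of variables of the kind used by \cite{ramer} for Gaussian measures and by \cite{privault} for Poisson processes. What appears to be new is a transformation for which the exponent consists of Hill estimators and the Jacobian is a rank statistic. The passage from a mean-one identity to a tail bound and to a central limit theorem is modeled on the martingale arguments of \cite{freedman} and \cite{mcleish}.

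Section \ref{sec:id} presents the identity. Sections \ref{sec:clt} and \ref{sec:test} treat pooling and testing in the limit model, and Section \ref{sec:sample} turns to samples. The proofs are in the Supplementary Material. We write $\mI$ for indicators, $y^+=\max(y,0)$, $\one=(1,\dots,1)^\top$ and $|w|=(|w_1|,\dots,|w_p|)^\top$. The letter $c$ denotes a positive constant that may change from line to line and does not depend on $n$, $p$, the $k_j$ or the dependence structure.

\section{The identity}\label{sec:id}

\subsection{The limit model}

Let $\Lambda$ be an exponent measure on the logarithmic scale. That is, $\Lambda$ is a measure on $[-\infty,\infty)^p\setminus\{(-\infty,\dots,-\infty)\}$ with
$$
\Lambda(B+t\one)=e^{-t}\Lambda(B)\quad(t\in\mathbb R),\qquad \Lambda(z_j>0)=1\quad(1\le j\le p).
$$
No smoothness or sparsity is assumed. The tail dependence functions are $R_{ij}(a,b)=\Lambda(z_i>-\log a,\,z_j>-\log b)$.

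Let $\eta=\sum_x\delta_{z_x}$ be a Poisson process with intensity $\Lambda$. We call its points \emph{events}. Let $z^{(j)}_{(m)}$ be the $m$th largest $j$th coordinate. Then $\Gamma^{(j)}_m=\exp(-z^{(j)}_{(m)})$, $m\ge1$, are the arrival times of a unit rate Poisson process. Fix integers $k_j\ge1$ and put
$$
u_j=z^{(j)}_{(k_j+1)},\qquad e_{xj}=(z_{xj}-u_j)^+,\qquad T_j=\{x:e_{xj}>0\},\qquad G_j=\sum_xe_{xj}.
$$
Let $x_j^*$ be the event whose $j$th coordinate equals $u_j$. The Hill estimators of the model are $\hg_j=\gamma_jG_j/k_j$. Each $G_j$ has the Gamma law with shape $k_j$ and scale one.

The model arises as follows. Put $U_j(t)=F_j^{\leftarrow}(1-1/t)$. For any distribution in a max-domain of attraction with positive indices, the points $(\gamma_j^{-1}\log\{(X_s^{(j)})^+/U_j(n)\})_{j\le p}$, $s\le n$, converge to such a process \citep[Chapter 5]{resnick}. For fixed $p$ and $k_j$, the model thus gives the joint limit law of the Hill estimators and of the coincidences among the top dates.

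\subsection{Main result}

Define matrices indexed by events,
$$
(J_j)_{xy}=\mI(x\in T_j)\{\mI(y=x)-\mI(y=x_j^*)\},\qquad J_w=\sum_{j=1}^pw_jJ_j\quad(w\in\mathbb R^p).
$$
They have finitely many nonzero entries and depend only on ranks. Put
$$
Z_w=\exp\Big(\sum_jw_jG_j\Big)\det(I-J_w),\qquad L_x(w)=\sum_j|w_j|\mI(x\in T_j),\qquad L_w=\max_xL_x(w).
$$
Thus $L_w$ is the largest weight carried by a single event.

\begin{theorem}\label{th:id}
In the limit model, let $p$, $k_1,\dots,k_p$ and $\Lambda$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\sum_jw_j^+<1$, then $\bE Z_w=1$.
\item[(ii)] For every $w\in\mathbb R^p$, we have $Z_w>0$ on $\{L_w<1/2\}$ and $\bE[Z_w\mI(L_w<1/2)]\le1$.
\end{enumerate}
\end{theorem}

Under tail independence the determinant equals $\prod_j(1-w_j)^{k_j}$. Under complete dependence with $k_j=k$ it equals $(1-\sum_jw_j)^k$, so the constant $1$ in (i) cannot be increased. In general the determinant is random. Part (ii) matters in high dimensions, where $\sum_j|w_j|$ can be large although no event carries much weight.

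Clearly $\tr J_j=k_j$. For any matrix $A$,
\begin{equation}\label{eq:trace}
\tr(J_iA)=\sum_{x\in T_i}(A_{xx}-A_{x_i^*x}),
\end{equation}
and hence
\begin{equation}\label{eq:C}
C_{ij}:=\tr(J_iJ_j)=|T_i\cap T_j|+\mI(x_i^*\in T_j,\ x_j^*\in T_i).
\end{equation}
The first term is the count used in the Wald-type test. The second equals one when the threshold event of each series is an exceedance of the other.

\begin{corollary}\label{cor:cov}
In the limit model, $\Cov(G_i,G_j)=\bE C_{ij}$, and
$$
\tfrac14R_{ij}(k_i,k_j)\le \bE C_{ij}\le4R_{ij}(k_i,k_j).
$$
\end{corollary}

Two Hill estimators are therefore never negatively correlated in this model, and they are uncorrelated exactly under tail independence. For $k_i=k_j=1$, the mean of $|T_i\cap T_j|$ is the extremal concurrence probability of \cite{dombry}.

The identity also yields a Bernstein-type inequality normalized by ranks. Write
$$
W_w=\sum_jw_j(G_j-k_j)=\sum_jw_jk_j\Big(\frac{\hg_j}{\gamma_j}-1\Big),\qquad V_w=\sum_{i,j}w_iw_jC_{ij}=\tr J_w^2.
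$$

\begin{corollary}\label{cor:bern}
In the limit model, for all $w\in\mathbb R^p$ and $y>0$,
$$
\Pr\Big(L_w<\frac13,\ W_w\ge y+\frac{V_{|w|}}{2(1-3L_w)}\Big)\le e^{-y}.
$$
\end{corollary}

\section{Pooled Hill estimators}\label{sec:clt}

Consider a sequence of limit models in which $p$, the $k_j$, $\Lambda$ and a nonrandom $w\ne0$ may all vary. Put $\sigma^2=\Var W_w=\bE V_w$, and
$$
\ell(z)=\sum_j|w_j|\mI(z_j>-\log k_j),\qquad \tau^2=\int\ell^2d\Lambda=\sum_{i,j}|w_iw_j|R_{ij}(k_i,k_j).
$$
The following condition says that rare events which hit many series contribute a negligible part of $\tau^2$.
\begin{enumerate}
\item[(L)] For every $\varepsilon>0$, $\ \tau^{-2}\int\ell^2\,\mI(\ell>\varepsilon\tau)\,d\Lambda\to0$.
\end{enumerate}

\begin{theorem}\label{th:clt}
Consider any sequence of limit models.
\begin{enumerate}
\item[(i)] If Condition (L) holds and $\liminf\sigma/\tau>0$, then
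$$
V_w/\sigma^2\stackrel{P}{\to}1,\qquad W_w/\sqrt{V_w}\stackrel d\to N(0,1).
$$
\item[(ii)] Suppose that all $w_j\ge0$. Then $1/2\le\sigma/\tau\le2$, and $W_w/\sigma\stackrel d\to N(0,1)$ if and only if Condition (L) holds.
\end{enumerate}
\end{theorem}

To interpret the theorem, take $w=\one$ and $k_j=k$, and assume $H_0^*$ with common index $\gamma$. Under Condition (L),
$$
\frac{kp}{(\sum_{i,j}C_{ij})^{1/2}}\Big(\frac{\og}{\gamma}-1\Big)\stackrel d\to N(0,1).
$$
Let $\overline R=p^{-2}\sum_{i,j}R_{ij}(1,1)$. By Corollary \ref{cor:cov}, the effective sample size $\gamma^2/\Var\og$ is always within a factor $4$ of $k/\overline R$.

\begin{remark}
Here $\ell\le p$ and $\tau^2=kp^2\overline R\ge kp$. Hence (L) holds whenever $k\overline R\to\infty$. This covers arbitrary dependence with $p=o(k)$. It also covers arbitrary $p$ when $k\to\infty$ and $\overline R$ is bounded away from zero. If the series form tail independent blocks of size at most $m$, then $\ell\le m$, and (L) holds when $m^2=o(kp)$. This allows $k=1$, and the blocks need not be known.
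\end{remark}

\begin{remark}
Sparsity and $k\to\infty$ are not enough. Let $p=k\to\infty$, and let $\Lambda$ be the mixture of complete dependence, with weight $1/k$, and tail independence. Then $\sum_jR_{ij}(1,1)\le2$ for all $i$. However, $\Lambda(\ell=p)=1$ and $\tau^2\sim2p^2$. So (L) fails, and the standardized $\og$ does not converge to $N(0,1)$. In particular, the condition $p=o(k)$ for arbitrary dependence is sharp.
\end{remark}

\section{Test for $H_0^*$}\label{sec:test}

Let $k_j=k$ and $\alpha\in(0,1)$. We split the data into two independent halves, which in the limit model are two copies of $\eta$. One half selects a direction and the other tests it, as in \cite{kim}.
\begin{enumerate}
\item[(I)] From the first half, compute the Hill estimators $\hg_j'$, their mean $\og'$, and $d_j=\hg_j'-\og'$. If $d=0$, do not reject. Otherwise put $w=d/(\sqrt k\|d\|_2)$.
\item[(II)] Let $b\in(0,1)$ solve $(be^{1-b})^k=\alpha/2$. From the second half, compute
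$$
S=\frac{bk}{\og'}\sum_jw_j\hg_j.
$$
\item[(III)] Put $\theta_m=2^{3-m}$ and $y_m=\log\{2m(m+1)/\alpha\}$. From the ranks of the second half, compute
$$
q_\alpha=\inf\Big\{\frac{\theta_mV_{|w|}}{2(1-3\theta_mL_w)}+\frac{y_m}{\theta_m}:\ m\ge1,\ 3\theta_mL_w<1\Big\}.
$$
\item[(IV)] Reject $H_0^*$ if $S>q_\alpha$.
\end{enumerate}

Let $\varrho\in[1,p]$ be the largest eigenvalue of $(R_{ij}(1,1))_{i,j}$, and let $\delta_j=\gamma_j-p^{-1}\sum_i\gamma_i$.

\begin{theorem}\label{th:test}
In the limit model, the following hold.
\begin{enumerate}
\item[(i)] Under $H_0^*$, the test rejects with probability at most $\alpha$, for all $p$, $k\ge1$ and $\Lambda$.
\item[(ii)] The rejection probability tends to one along every sequence of models in which the $\gamma_j$ are uniformly bounded and
\begin{equation}\label{eq:alt}
\frac{k\|\delta\|_2^2}{\sqrt{p\varrho}\,\{\log\log(16\varrho)\}^2}\to\infty.
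\end{equation}
\end{enumerate}
\end{theorem}

The test inverts no matrix and needs no resampling, but it is conservative. It is aimed at dense alternatives. When $\varrho$ is bounded, it detects deviations $\sqrt k|\delta_j|$ whose root mean square is of larger order than $p^{-1/4}$. For comparison, the power theorems of \cite{chenzhou}, which concern prespecified indices, require one deviation of order $\sqrt{\log p}$. Maximum-type tests remain preferable when only a few indices differ.

\begin{remark}
Theorem 6 of \cite{chenzhou} states that a multiplier bootstrap test of $H_0^*$ has asymptotic size $\alpha$ under general dependence. That statement needs a further assumption, since the bootstrap ignores the fluctuation of $\og$. Take Pareto margins, $p=k\approx\sqrt n$, and $X^{(2)}=\dots=X^{(p)}$ independent of $X^{(1)}$. Their statistic $\max_j\sqrt k|\hg_j/\og-1|$ converges to $|N_1-N_2|$, for independent standard normal $N_1,N_2$. Its bootstrap version converges to $\max(|N_1|,|N_2|)$. At $\alpha=0.05$ the limiting size is $\Pr(\sqrt2|N_1|>2.236)\approx0.11$.
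\end{remark}

\section{Samples of growing dimension}\label{sec:sample}

We return to an i.i.d.\ sample of size $n$, with $k_j=k$. The dimension, the distribution and $k$ may depend on $n$. We assume the following.
\begin{enumerate}
\item[(A)] The $F_j$ are continuous and the $\gamma_j$ lie in a fixed compact subset of $(0,\infty)$. There are constants $c,t_0>0$ and $\beta\in(0,1]$ such that, for all $j$, $t\ge t_0$ and $x\ge1$,
$$
|\log U_j(tx)-\log U_j(t)-\gamma_j\log x|\le ct^{-\beta}.
$$
\item[(B)] The copula is the extreme value copula with exponent measure $\Lambda$, and $\log p=o(n)$.
\end{enumerate}
Condition (A) is a uniform second order condition. Condition (B) covers independence and all max-stable models, including models (M3) and (M4) of \cite{chenzhou}. It does not cover their models (M1) and (M2), and we make no claim for such copulas when $p$ grows.

The sample versions of $W_w$, $C_{ij}$, $V_w$ and $L_w$ are obtained by using the sample Hill estimators and replacing events by dates. The quantities $\sigma$, $\tau$ and $\varrho$ keep their meaning.

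\begin{theorem}\label{th:sample}
Assume Conditions (A) and (B).
\begin{enumerate}
\item[(i)] Let $N=(k\|w\|_1/\sigma)^2$. If $N/n\to0$ and $N(k/n)^{2\beta}\to0$, then Theorem \ref{th:clt} holds for the sample versions of $W_w$ and $V_w$.
\item[(ii)] Let each half of the data have size $n$, with $pk/n\to0$ and $pk(k/n)^{2\beta}\to0$. Then the rejection probability of the test has upper limit at most $\alpha$ under $H_0^*$, and tends to one under \eqref{eq:alt}.
\end{enumerate}
\end{theorem}

For $p=1$ we have $N=k$, and the conditions in (i) are the usual ones on the sample fraction and the bias. For $w=\one$, $N$ is the effective sample size of $\og$. When $k=1$ and $\beta\ge1/2$, the growth conditions for $\og$ and for the test hold as soon as $p=o(n)$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\bigskip
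\begin{center}\Large\bf Supplementary Material\end{center}

We use two facts about Poisson processes \citep[Theorems 4.1, 4.4 and 18.7]{last}. The Mecke formula states that
$$
\bE\sum_xf(z_x,\eta)=\int\bE f(z,\eta+\delta_z)\Lambda(dz)
$$
for nonnegative or integrable $f$, and similarly for sums over pairs of distinct points. The Poincar\'e inequality states that, for square integrable $F$,
$$
\Var F(\eta)\le\int\bE\{F(\eta+\delta_z)-F(\eta)\}^2\Lambda(dz).
$$

\section{Proofs for Section \ref{sec:id}}

A configuration is a countable family of points with infinitely many finite values in each coordinate, only finitely many of which exceed any given level. The quantities $u_j$, $e_{xj}$, $T_j$ and $L_x(w)$ are defined for every configuration, even with ties. Let $\Phi_w$ be the map on configurations that moves each event along the diagonal,
$$
z_x\mapsto z_x-\Big(\sum_jw_je_{xj}\Big)\one.
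$$
Only finitely many events move.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:exp}
If there are no ties and $L_w<1/2$, then $Z_w>0$ and
$$
\Big|\log Z_w-W_w+\frac{V_w}2\Big|\le\frac{4L_w}{3(1-2L_w)}\sum_xL_x(w)^2.
$$
Moreover, $|V_w|\le2\sum_xL_x(w)^2$ for every $w$.
\end{lemma}
\begin{proof}
In row $x$ of $J_w$, the diagonal entry is at most $L_x(w)$ in absolute value, and so is the sum of the absolute values of the other entries. Hence the eigenvalues $\lambda_i$ satisfy $|\lambda_i|\le2L_w$. By Schur's inequality, $\sum_i|\lambda_i|^2\le\sum_{x,y}(J_w)_{xy}^2\le2\sum_xL_x(w)^2$. Thus $|\tr J_w^m|\le2(2L_w)^{m-2}\sum_xL_x(w)^2$ for $m\ge2$. When $L_w<1/2$, we have $\det(I-J_w)=\exp(-\sum_{m\ge1}\tr J_w^m/m)$. Summing the terms with $m\ge3$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:cv}
For every measurable set of configurations $B\subset\{L_w<1/2\}$,
$$
\bE[Z_w\mI(\eta\in B)]=\Pr(\eta\in\Phi_wB).
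$$
\end{lemma}
\begin{proof}
Images of Borel sets under $\Phi_w$ are analytic, so the right side is well defined. Write $z=r\one+\omega$, with radius $r=\max_jz_j$ and angle $\omega$. By homogeneity, $\Lambda$ is the product of $e^{-r}dr$ and a finite measure on the angles. Fix $M>0$. Condition on the events with radius at most $-M$, on the number $m$ of the other events, and on their angles, listed in random order. Their radii then have density
$$
\pi(r)=\exp\Big\{-\sum_{x=1}^m(r_x+M)\Big\},\qquad r\in(-M,\infty)^m.
$$
Let $B_M$ be the set of $r$ for which the configuration lies in $B\cap\{\min_ju_j>-M\}$. On $B_M$ the events with radius at most $-M$ do not move and do not affect the thresholds. So $\Phi_w$ acts through
$$
\phi(r)_x=r_x-\sum_jw_je_{xj}(r).
$$
Since $e_{xj}\le(r_x+M)\mI(x\in T_j)$, we have $\phi(r)_x+M\ge(1-L_w)(r_x+M)>0$. Hence $\phi$ maps $B_M$ into $(-M,\infty)^m$.

We claim that $\phi$ is injective on $B_M$. Suppose $\phi(r)=\phi(r')$, and put $h=r-r'$ and $\Delta=\max h-\min h$. Every difference $u_j(r)-u_j(r')$ lies between $\min h$ and $\max h$. At an index $x$ that maximizes $h$, it follows that
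$$
0\le e_{xj}(r)-e_{xj}(r')\le\Delta\,\mI\{x\in T_j(r)\}.
$$
Therefore $\max h=\sum_jw_j\{e_{xj}(r)-e_{xj}(r')\}\le L_w(r)\Delta$. By symmetry, $-\min h\le L_w(r')\Delta$. As $L_w(r)+L_w(r')<1$, we get $\Delta=0$. All the excesses then agree, so $h=0$.

The map $\phi$ is Lipschitz and piecewise affine. Outside the null set of ties, $e_{xj}=\mI(x\in T_j)(r_x+\omega_{xj}-r_{x_j^*}-\omega_{x_j^*j})$, so its Jacobian matrix is $I-J_w$. The determinant is positive by Lemma \ref{lem:exp}. Also $\pi(\phi(r))=\pi(r)\exp(\sum_jw_jG_j)$. A change of variables gives
$$
\int_{B_M}Z_w(r)\pi(r)\,dr=\int_{\phi(B_M)}\pi(r)\,dr.
$$
The map preserves the angles and moves no radius across $-M$. Hence the right side is the conditional probability that $\eta\in\Phi_w(B\cap\{\min_ju_j>-M\})$. Take expectations and let $M\to\infty$, using monotone convergence on both sides.
\end{proof}

Define the envelope
$$
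H(z)=\sum_j|w_j|(z_j-u_j+2)^+,\qquad H_x=H(z_x).
$$

\begin{lemma}\label{lem:pre}
If $\|w\|_1<1/2$, every configuration has a preimage under $\Phi_w$. For general $w$, a configuration with $\max_xH_x\le1/4$ has a preimage in which $L_x(w)$ is at most the original $H_x$, for every $x$.
\end{lemma}
\begin{proof}
For a bounded sequence $h$, let $e_{xj}(h)$ denote the excesses of the configuration $(z_x+h_x\one)_x$. This configuration is a preimage if $h$ is a fixed point of
$$
h\mapsto\Big(\sum_jw_je_{xj}(h)\Big)_x.
$$
We have $|e_{xj}(h)-e_{xj}(h')|\le2\|h-h'\|_\infty$. So the map is a contraction when $\|w\|_1<1/2$, which proves the first claim.

If $\|h\|_\infty\le1/2$, then $e_{xj}(h)\le(z_{xj}-u_j+1)^+$. Thus both $e_{xj}(h)$ and $\mI\{e_{xj}(h)>0\}$ are at most $(z_{xj}-u_j+2)^+$. When $\max_xH_x\le1/4$, the map therefore sends this ball into itself with Lipschitz constant at most $1/2$. Its fixed point has the stated property.
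\end{proof}

\subsection{Proofs of Theorem \ref{th:id} and its corollaries}

\begin{proof}[Proof of Theorem \ref{th:id}]
Part (ii) follows from Lemmas \ref{lem:exp} and \ref{lem:cv}. If $\|w\|_1<1/2$, then $L_w<1/2$ for all configurations, and Lemmas \ref{lem:cv} and \ref{lem:pre} give $\bE Z_w=1$.

For complex $w$ with $\sum_j(\operatorname{Re}w_j)^+\le a<1$, we have $|\exp(\sum_jw_jG_j)|\le\sum_je^{aG_j}$, which is integrable. The determinant is one of finitely many polynomials in $w$. Hence $\bE Z_w$ is holomorphic on the convex domain $\{\sum_j(\operatorname{Re}w_j)^+<1\}$. It equals one on a real neighborhood of the origin, and so on the whole domain.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cov}]
By Lemma \ref{lem:exp}, the quadratic term of $Z_w$ at $w=0$ is $(W_w^2-V_w)/2$. Differentiating $\bE Z_w=1$ twice under the expectation, as the preceding domination allows, gives $\Cov(G_i,G_j)=\bE C_{ij}$.

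By the Mecke formula, $\bE|T_i\cap T_j|=\bE R_{ij}(\Gamma^{(i)}_{k_i},\Gamma^{(j)}_{k_j})$. The function $R_{ij}$ is monotone and homogeneous of order one. So this mean is at least $R_{ij}(k_i,k_j)\,\bE\min(g_i,g_j)$, where $g_j=\Gamma^{(j)}_{k_j}/k_j$. Each $g_j$ is an average of standard exponential variables, whence $\bE|g_j-1|\le2/e$. It follows that
$$
\bE\min(g_i,g_j)=1-\tfrac12\bE|g_i-g_j|\ge1-2/e>1/4.
$$
For the upper bound, \eqref{eq:C} gives
\begin{equation}\label{eq:Cup}
C_{ij}\le|(T_i\cup\{x_i^*\})\cap(T_j\cup\{x_j^*\})|.
\end{equation}
By the same argument, the mean of the right side is at most $R_{ij}(k_i,k_j)\,\bE(\Gamma^{(i)}_{k_i+1}/k_i+\Gamma^{(j)}_{k_j+1}/k_j)\le4R_{ij}(k_i,k_j)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bern}]
Both $V_w$ and $\sum_xL_x(w)^2$ are at most $V_{|w|}$. On $\{L_w<1/3\}$, Lemma \ref{lem:exp} yields
$$
\log Z_w\ge W_w-\frac{V_{|w|}}2\,\frac{1+2L_w/3}{1-2L_w}\ge W_w-\frac{V_{|w|}}{2(1-3L_w)}.
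$$
Now apply Theorem \ref{th:id}(ii) and Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{th:clt}}

Rescale $w$ so that $\tau=1$, and write $W$, $V$, $L_x$ for $W_w$, $V_w$, $L_x(w)$. Corollary \ref{cor:cov} gives $\sigma\le2$, and also $\sigma\ge1/2$ when $w\ge0$. For functions, $\|\cdot\|_m$ denotes the norm of $L^m(\Lambda)$. Homogeneity gives
\begin{equation}\label{eq:shift}
\|g(\cdot+t\one)\|_m=e^{t/m}\|g\|_m.
\end{equation}
Put $Y=\int H^2d\Lambda$, $Q=\sum_xH_x^2$ and $\varphi(y)=\min(y^2,y^4)$.

\begin{lemma}\label{lem:env}
We have $\bE Y^2\le c$ and $\bE Q\le c$. Under Condition (L), $\bE\int\varphi(H)d\Lambda\to0$, $\max_xH_x\to0$ in probability, and $Q$ is uniformly integrable.
\end{lemma}
\begin{proof}
The term $(z_j-u_j+2)^+$ is the length of the set of $t$ with $u_j+\log k_j-2<t<z_j+\log k_j$. Hence $H=\mathcal A\ell$, where
$$
\mathcal Ag(z)=\int_{\mathbb R}g(z-t\one)\,\xi_t(z)\,dt
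$$
and $\xi_t(z)$ is a convex combination, with nonrandom coefficients, of the indicators $\mI(\Gamma^{(j)}_{k_j+1}>k_je^{-t-2})$. Since $\bE(\Gamma^{(j)}_{k_j+1}/k_j)^4\le120$, Markov's inequality gives $\bE\xi_t(z)^4\le\bE\xi_t(z)\le\min(1,ce^{4t})$. Minkowski's inequality and \eqref{eq:shift} then give, for $g\ge0$ and $m=2,4$,
\begin{equation}\label{eq:mink}
\big\|\{\bE(\mathcal Ag)^4\}^{1/4}\big\|_m\le\|g\|_m\int_{\mathbb R}e^{-t/m}\min(1,ce^t)\,dt\le c\|g\|_m.
\end{equation}
In particular, $(\bE Y^2)^{1/2}\le\int(\bE H^4)^{1/2}d\Lambda\le c$. Adding points raises the thresholds and lowers $H$, so the Mecke formula gives $\bE Q\le\bE Y\le c$.

Assume (L). Let $\ell_1=\ell\,\mI(\ell\le\varepsilon)$ and $\ell_2=\ell-\ell_1$, with $\varepsilon\to0$ so slowly that $\|\ell_2\|_2\to0$. Then also $\|\ell_1\|_4^4\le\varepsilon^2\to0$. Since $\varphi(H)\le16(\mathcal A\ell_1)^4+4(\mathcal A\ell_2)^2$, the Mecke formula and \eqref{eq:mink} give
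$$
\bE\sum_x\varphi(H_x)\le\bE\int\varphi(H)\,d\Lambda\to0.
$$
Thus $\max_xH_x\to0$ in probability, and $\bE(Q-Q')\to0$ for $Q'=\sum_x\min(H_x,1)^2$. The Mecke formula for one and two points gives $\bE(Q')^2\le\bE Y+\bE Y^2\le c$. So $Q$ is uniformly integrable.
\end{proof}

\begin{lemma}\label{lem:V}
Under Condition (L), $\bE|V-\sigma^2|\to0$.
\end{lemma}
\begin{proof}
Put $D_x=\sum_j|w_j|\mI(z_{xj}\ge u_j)\le H_x$ and $D=\max_xD_x$. By \eqref{eq:Cup}, $|V|\le\sum_xD_x^2\le Q$.

Add a point $z$ to $\eta$, and mark the new quantities with a prime. Only the coordinates with $z_j>u_j$ are affected. Their total weight is $h=\sum_j|w_j|\mI(z_j>u_j)\le H(z)$, and
$$
D-h\le D'\le\max(D,h).
$$
For $A=J_w$ and for $A=J_w'$, the absolute diagonal entries and the absolute off-diagonal row sums are at most $\max(D,h)$. The sets $T_i$ and $T_i'$ differ by at most one exchange. So \eqref{eq:trace} gives $|\tr\{(J_i'-J_i)A\}|\le4\max(D,h)$. Consequently,
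$$
|V'-V|=\big|\tr\{(J_w'-J_w)(J_w'+J_w)\}\big|\le8h\max(D,h).
$$
Let $V^{[K]}$ be $V$ truncated to $[-K,K]$, and let $F=V^{[K]}\min\{1,(2-D)^+\}$. The last two displays imply
$$
|F'-F|\le c_Kh\min(1,D+h).
$$
Indeed, for $h\ge1$ this follows from $|F'-F|\le2K$. For $h<1$ and $D\le1$, the second factor of $F$ equals one before and after the addition. For $h<1$ and $D>1$, that factor changes by at most $h$, and it vanishes before the addition unless $D<2$.

The Poincar\'e inequality and Lemma \ref{lem:env} now give
$$
\Var F\le c_K\Big\{\bE[\min(1,D)^2Y]+\bE\int\varphi(H)d\Lambda\Big\}\to0.
$$
Since $F=V^{[K]}$ with probability tending to one, $\bE|V^{[K]}-\bE V^{[K]}|\to0$ for each $K$. The claim follows because $V$ is uniformly integrable and $\bE V=\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}(i)]
By passing to subsequences, assume that $\sigma$ converges. Choose $\varepsilon\to0$ so slowly that $\Pr(\max_xH_x\le\varepsilon)\to1$, and let
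$$
B_K=\Big\{\max_xL_x\le\varepsilon,\ \sum_xL_x^2\le K\Big\},\qquad B_K'=\Big\{\max_xH_x\le\varepsilon,\ Q\le K\Big\}.
$$
Then $B_K'\subset B_K$ and $\liminf\Pr(B_K')\ge1-c/K$. Fix $\theta\ne0$. By Lemma \ref{lem:pre}, eventually $B_K'\subset\Phi_{\theta w}B_K$. Lemma \ref{lem:cv} then gives
\begin{equation}\label{eq:sand}
\Pr(B_K')\le\bE[Z_{\theta w}\mI(B_K)]\le1.
\end{equation}
By Lemma \ref{lem:exp}, uniformly on $B_K$,
$$
\log Z_{\theta w}=\theta W-\theta^2V/2+o(1),\qquad|V|\le2K.
$$
Applying \eqref{eq:sand} with $2\theta$ shows that $\bE[e^{2\theta W}\mI(B_K)]$ stays bounded. By Lemma \ref{lem:V} and the Cauchy--Schwarz inequality, we may therefore replace $Z_{\theta w}$ in \eqref{eq:sand} by $e^{\theta W-\theta^2\sigma^2/2}$, at a cost of $o(1)$. Hence
$$
\limsup\big|\bE[e^{\theta W-\theta^2\sigma^2/2}\mI(B_K)]-1\big|\le c/K.
$$
If $K\to\infty$ slowly enough, then $\Pr(B_K)\to1$ and this expectation tends to one for every rational $\theta$. Convergence of moment generating functions yields $W/\sigma\stackrel d\to N(0,1)$. Lemma \ref{lem:V} completes the proof.
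\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}(ii)]
It remains to prove necessity. Let $w\ge0$ and $W/\sigma\stackrel d\to N(0,1)$. Put
$$
f(z)=\bE W(\eta+\delta_z),\qquad\psi_j(y)=\bE(y-z^{(j)}_{(k_j)})^+,\qquad\Psi(z)=\sum_jw_j\psi_j(z_j).
$$
We first compute $f$. In $\eta+\delta_z$, the point $z$ contributes $\psi_j(z_j)$ to the mean of $G_j$, and $\psi_j'(z_j)$ to the mean of $|T_j|=k_j$. The other points contribute equally to these two means, by the Mecke formula and the equality $\int_v^\infty(y-v)e^{-y}dy=\int_v^\infty e^{-y}dy$. Therefore $f(z)=\sum_jw_j\{\psi_j(z_j)-\psi_j'(z_j)\}$, and
\begin{equation}\label{eq:inv}
\Psi(z)=\int_0^\infty e^{-t}f(z+t\one)\,dt.
\end{equation}
Moreover, $f\le\Psi\le\bE H$, so $\|f^+\|_2\le c$ by \eqref{eq:mink}.

Let $a^2=\int f^2\mI(f>K)d\Lambda$ and $\Xi=\sum_xf(z_x)\mI\{f(z_x)>K\}$. Then $\bE\Xi\le a^2/K$. For $K\ge c$ we also have $\bE\Xi^2=a^2+(\bE\Xi)^2\le2a^2$. By the Mecke formula,
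$$
a^2=\bE[W\Xi]\le\frac K2\,\bE\Xi+\sqrt2\,a\,\{\bE[W^2\mI(W>K/2)]\}^{1/2}.
$$
Hence $a^2\le8\,\bE[W^2\mI(W>K/2)]$. The variables $(W/\sigma)^2$ have mean one, as does their limit, so they are uniformly integrable. Since $\sigma\le2$, this gives $\limsup a^2\le ce^{-K^2/40}$. By \eqref{eq:inv}, Minkowski's inequality and \eqref{eq:shift},
$$
\|(\Psi-K)^+\|_2\le\int_0^\infty e^{-t}e^{t/2}dt\ \|(f-K)^+\|_2\le2a.
$$

Let $c_0=\inf_{m\ge1}\Pr(\Gamma^{(1)}_m>m)$, which is positive by the central limit theorem. Then $\psi_j'(y)\ge c_0$ for $y>-\log k_j$, and so $\Psi(z+t\one)\ge c_0t\,\ell(z)$ for $t\ge0$. Fix $\varepsilon>0$, let $K\ge\varepsilon$, and take $t=2K/(c_0\varepsilon)$. On $\{\ell>\varepsilon\}$ we have $\Psi(z+t\one)-K\ge\ell(z)$. By \eqref{eq:shift},
$$
\limsup\int\ell^2\mI(\ell>\varepsilon)d\Lambda\le4e^t\limsup a^2\le c\exp\Big(\frac{2K}{c_0\varepsilon}-\frac{K^2}{40}\Big).
$$
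Letting $K\to\infty$ proves (L).
\end{proof}

\section{Proof of Theorem \ref{th:test}}

(i) Let $\gamma$ be the common index and $t=1/b-1$. Jensen's inequality gives $\bE\exp(-tk\og'/\gamma)\le(1+t)^{-k}$. Thus
$$
\Pr(\og'<b\gamma)\le(be^{1-b})^k=\alpha/2.
$$
Since $\sum_jw_j=0$, we have $W_w=S\,\og'/(b\gamma)$. If $\og'\ge b\gamma$, rejection therefore implies $W_w>q_\alpha$. Conditionally on the first half, apply Corollary \ref{cor:bern} to $\theta_mw$ and $y_m$ for each $m$. This gives $\Pr(W_w>q_\alpha)\le\sum_me^{-y_m}=\alpha/2$.

(ii) Write $V=V_{|w|}$, $\kappa=\log\log(16\varrho)$ and $\mu=\sqrt k\|\delta\|_2$. We have $V\ge k\|w\|_2^2=1$ and $L_w\le\sqrt V$. Choose $m$ with $1/12<\theta_m\sqrt V\le1/6$. Then
$$
q_\alpha\le\sqrt V(1/6+12y_m)\le c\sqrt V\log\log(16V),
$$
where $c$ depends only on $\alpha$. By Corollary \ref{cor:cov}, the conditional mean of $V$ given the first half is at most $4\varrho$. Hence $q_\alpha=O_P(\kappa\sqrt\varrho)$.

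The same corollary shows that the covariance matrix of $(\sqrt k\,\hg_j)_j$ has entries between $0$ and $cR_{ij}(1,1)$. Its largest eigenvalue is thus at most $c\varrho$, and its trace is at most $cp$. It follows that
$$
k\sum_jw_j\hg_j=\frac{k\,d^\top\delta}{\sqrt k\|d\|_2}+O_P(\sqrt\varrho),
$$
where
\begin{equation}\label{eq:power}
k\,d^\top\delta=\mu^2+O_P(\mu\sqrt\varrho),\qquad\sqrt k\|d\|_2\le\mu+O_P(\sqrt p).
\end{equation}
As $\varrho\le p$, condition \eqref{eq:alt} implies that $\min(\mu,\mu^2/\sqrt p)/(\kappa\sqrt\varrho)\to\infty$. In particular, $d\ne0$ with probability tending to one. Finally, $\og'=O_P(1)$ and $b\ge\alpha/(2e)$. Hence $S/q_\alpha\to\infty$ in probability. \qed

\section{Proof of Theorem \ref{th:sample}}

In this section a tilde marks the sample version of a quantity from the limit model. In particular, $\widetilde G_j$ is $k/\gamma_j$ times the sample Hill estimator.

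\begin{lemma}\label{lem:coup}
Assume Conditions (A) and (B), and $k=o(n)$. The sample and $\eta$ can be constructed jointly, together with an event $\Omega_n$ whose probability tends to one, so that for large $n$ and all $i$, $j$ and $w$,
$$
\bE[|\widetilde G_j-G_j|\mI(\Omega_n)]\le ck(k/n)^\beta,\qquad\bE|\widetilde C_{ij}-C_{ij}|\le24k^2/n,\qquad\widetilde L_w\ge L_w.
$$
\end{lemma}
\begin{proof}
Give the events independent dates, uniform on $\{1,\dots,n\}$. Let $Y_{sj}$ be the largest $j$th coordinate among the events of date $s$. The events of different dates form independent Poisson processes with intensity $\Lambda/n$. Hence $X_s^{(j)}=F_j^\leftarrow\{\exp(-e^{-Y_{sj}}/n)\}$ is a sample with the required law.

List the events in decreasing order of coordinate $j$, and let $I_m$ be the position at which the $m$th distinct date appears. The $m$th largest of the $Y_{sj}$ is $z^{(j)}_{(I_m)}$. For $m\le n/2$,
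$$
\bE(I_m-m)=\sum_{l<m}\frac l{n-l}\le\frac{m^2}n.
$$
The spacing $z^{(j)}_{(l)}-z^{(j)}_{(l+1)}$ has mean $1/l$ and is independent of $I_m$. So $\bE(z^{(j)}_{(m)}-z^{(j)}_{(I_m)})\le m/n$. Consequently, $G_j^Y=\sum_{m\le k}(z^{(j)}_{(I_m)}-z^{(j)}_{(I_{k+1})})$ satisfies $\bE|G_j^Y-G_j|\le ck^2/n$.

Let $v_j$ be the $(k+1)$th smallest of the uniform variables $1-F_j(X_s^{(j)})$, and let $\Omega_n=\{\max_jv_j\le\min(1/2,1/t_0)\}$. By Hoeffding's inequality, $\Pr(\Omega_n^c)\le pe^{-cn}\to0$. For $0<v\le1/2$ we have $0\le\log\{-\log(1-v)/v\}\le v$. Together with Condition (A), this gives $|\widetilde G_j-G_j^Y|\le ckv_j^\beta$ on $\Omega_n$. Since $\bE v_j^\beta\le\{(k+1)/(n+1)\}^\beta$, the first bound follows.

Let $E_j$ be the set of dates of the events in $T_j$. Then $E_j\subset\widetilde T_j$, which gives $\widetilde L_w\ge L_w$. Consider the at most $2k+2$ events that are among the top $k+1$ in coordinate $i$ or $j$. Let $\nu$ be the number of pairs of them that share a date, so that $\bE\nu\le6k^2/n$. If $\nu=0$, then $\widetilde C_{ij}=C_{ij}$. In general, $|\widetilde T_i\setminus E_i|$ and $|\widetilde T_j\setminus E_j|$ are at most $\nu$, and $|E_i\cap E_j|$ differs from $|T_i\cap T_j|$ by at most $\nu$. The indicator in \eqref{eq:C} changes by at most one. Hence $|\widetilde C_{ij}-C_{ij}|\le4\nu$.
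\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sample}]
(i) Since $\sigma\le\sqrt k\|w\|_1$, we have $k\le N=o(n)$. Lemma \ref{lem:coup} gives
$$
(\widetilde W_w-W_w)/\sigma=O_P\{\sqrt N(k/n)^\beta\},\qquad(\widetilde V_w-V_w)/\sigma^2=O_P(N/n).
$$
Both are $o_P(1)$, so Theorem \ref{th:clt} carries over.

(ii) Couple each half with its own Poisson process, and compute $w$ from the first half of the sample. Since $\|w\|_1\le\sqrt{p/k}$, Lemma \ref{lem:coup} applied to the second half gives
\begin{equation}\label{eq:transfer}
\widetilde W_w=W_w+o_P(1),\qquad\widetilde V_{|w|}=V_{|w|}+o_P(1),\qquad\widetilde L_w\ge L_w.
\end{equation}
As $V_{|w|}\ge1$, we have $\widetilde q_\alpha\ge\{1-o_P(1)\}q_\alpha$ and $q_\alpha\ge\sqrt{2y_1}>1$. Also, the sample and limit versions of $\og'$ differ by $o_P(1)$.

Assume $H_0^*$ and fix a small $\varepsilon>0$. Since $b\gamma$ is bounded away from zero, rejection implies $W_w>(1-\varepsilon)q_\alpha$ outside an event of probability at most $\alpha/2+o(1)$. Corollary \ref{cor:bern}, applied conditionally to $(1-\varepsilon)\theta_mw$, shows that
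$$
\Pr\{W_w>(1-\varepsilon)q_\alpha\}\le\sum_{m\ge1}\exp\{-(1-\varepsilon)^2y_m\}.
$$
The right side tends to $\alpha/2$ as $\varepsilon\downarrow0$. This proves the claim on the level.

Now assume \eqref{eq:alt}. On $\Omega_n$, the sample Hill estimators of the first half differ from their limit versions by $o\{(pk)^{-1/2}\}$ in mean, uniformly in $j$. This changes $k\,d^\top\delta$ by $o_P(\mu)$ and $\sqrt k\|d\|_2$ by $o_P(\sqrt p)$, so \eqref{eq:power} remains true. The bound on $q_\alpha$ in terms of $V_{|w|}$ is deterministic and also holds for the sample versions. In view of \eqref{eq:transfer}, the proof of Theorem \ref{th:test}(ii) now applies unchanged.
\end{proof}

\end{document}
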